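# Message-Driven Recruitment from Sign-Up Counts Alone: An Unknown Block-Model Network Costs Θ(log\* n) Rounds

Claude

*Autonomous unpublished manuscript*

## Abstract

In message-driven recruitment, a platform broadcasts one message per round, and the message makes recruitment more likely along the social ties whose labels match it. The existing theory assumes that the network and its probabilities are known. We determine what this knowledge is worth on *β-regular* labeled stochastic block models. These have at most β tie types and messages, recruitment rates between 1/β and β, large communities that are all linked, and mean degrees above one.

We give a policy that sees only the number of sign-ups in each round of a single campaign. From a sufficiently large constant number of seeds, with probability close to one, it reaches every target up to a small constant fraction of the $n$ people within $O_\beta(\log^* n)$ rounds of a planner who knows the graph and all future randomness. This order is optimal, even with two communities and two messages. The fully informed greedy policy can fall $\Omega(\log n)$ rounds behind. The hidden constant is polynomial in β when the amplification parameter plus the largest tie probability is at most $1-1/\beta$. Once amplification may exceed one, every count-only policy can lose $2^{\Omega(\sqrt\beta)}$ rounds.

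## 1. Introduction

Two lines of research meet in this paper. One studies how to steer diffusion on a known network (Kempe et al., 2003). The other asks whether network data are worth collecting in the first place (Akbarpour et al., 2018; Eckles et al., 2019).

Anonymous (n.d.) recently added *message-driven recruitment* (MDR) to the first line. The decision maker in MDR cannot choose whom to recruit. It broadcasts a message, which for one round strengthens the ties that carry a matching label. That paper proves that MDR is hard to approximate, bounds the performance of a greedy policy through an amplification parameter, and runs experiments on a labeled stochastic block model. It identifies its assumption of full knowledge as an important limitation, and leaves open how to learn while broadcasting.

**Motivating case: a single campaign.** Consider a health service that grows by peer referral. It has no map of its users' contacts and does not know which message affects which relationship. It may not even learn who referred whom. It cannot restart the campaign, and every experiment changes the population on which later messages act. It does know how many people signed up each day. How far must it fall behind a planner who knows everything?

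**Our approach.** We work in the labeled block model and measure a policy by its *delay*, the number of extra rounds it needs to catch up with that planner. A campaign with few seeds lasts $\Theta(\log n)$ rounds.

Growth improves measurement. With $N$ users, a count has relative noise about $N^{-1/2}$. We show that an experiment of *constant* length then reveals enough to act nearly optimally for the next $N^{\Omega(1)}$ rounds. By then the population is exponential in a power of $N$, so about $\log^* n$ experiments suffice. The main difficulty is to find one short experiment that works for every hidden network, from every hidden state, without restarts.

**Our contributions.** All results concern β-regular instances with at least $\beta^{O(1)}$ seeds, and targets up to a fraction $\beta^{-O(1)}$ of the population (Section 3).

- **Lower bounds:** With a constant number of seeds, every policy that must learn the boost factors has worst-case delay $\Omega(\log^* n)$, even if it sees the graph (Theorem 4.1). Greedy can have delay $\Omega(\log n)$ with full information (Proposition 4.3).
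- **A matching policy:** Sign-up counts alone suffice for delay $O_\beta(\log^* n)$, and for delay $O_\beta(1)$ if there are at least $\ln n$ seeds (Theorem 5.1). The policy approximates the discounted objective within $2^{O_\beta(\log^* n)}$ for all horizons and discount factors (Corollary 5.2).
- **A threshold at amplification one:** Let ρ be the amplification and $p_{\max}$ the largest tie probability. The hidden constant is polynomial in β if $\rho+p_{\max}\le 1-1/\beta$. If ρ may be any fixed number above one, the constant is $2^{\Omega(\sqrt\beta)}$ for every count-only policy, even when $p_{\max}$ is negligible (Theorem 4.2).

## 2. Related work

**Diffusion with limited information.** The closest work is Anonymous (n.d.), from which we take the dynamics, the objective and the network model. Its guarantee holds on all graphs, but it needs full information and decays exponentially with the horizon when amplification outweighs discounting.

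Akbarpour et al. (2018) show that a few extra random seeds can replace network data in many diffusion models. We ask the analogous question about extra rounds. Eckles et al. (2019) buy network information through queries, and online influence maximization learns from repeated cascades (Wen et al., 2017). Pan et al. (2026) and Kong et al. (2026) allocate referral resources to observed individuals. Mannor and Xu (2012) maximize the growth rate of a known branching process. We know of no earlier bound on the cost of running one MDR campaign from aggregate counts.

**Learning without restarts.** Our experiment is a noise-tolerant linear version of a homing sequence. Rivest and Schapire (1993) used such sequences to learn finite automata, and random ones for permutation automata. Universal inputs for polynomial systems go back to Sontag (1979). Petreczky and Bako (2011) construct finite identifying inputs for invertible switched linear systems, given either the system or inputs that undo one another. We have neither, and we need bounds on length and on sensitivity to noise.

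Our passage from one system to all systems follows the counting arguments of Aleliunas et al. (1979) and Heintz and Schnorr (1980). Our potential function regularizes the scatter estimator of Kent and Tyler (1991) and uses its geodesic convexity (see Wiesel, 2012). Rapidly growing epochs are standard under switching costs (Cesa-Bianchi et al., 2013). The function $\log^*$ arises for a different reason in learning with few adaptive rounds (Agarwal et al., 2017).

## 3. Model

**Notation.** Let $\log^* x$ be the number of times $\ln$ must be applied to bring $x$ to at most 1. The norm $\|\cdot\|$ is the $\ell_1$ norm. For matrices $A_\ell$ and a word $w=w_1\cdots w_t$, let $A_w=A_{w_t}\cdots A_{w_1}$. Constants in $O(\cdot)$ are absolute unless a subscript says otherwise.

### 3.1. Recruitment on a labeled block model

The $n$ people have unit weight and are partitioned into communities $\mathbf V_a$. The action set $\mathcal L$ consists of the messages and the empty message $\emptyset$. There are $K$ *tie types*. Type $e$ has a source community $e^-$, a target community $e^+$, a mean degree $d_e$, and a recruitment probability $p_e(\ell)$ under each action $\ell$. This covers both additive and multiplicative boosting.

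Independently for each ordered pair of distinct people $u\in\mathbf V_a$ and $v\in\mathbf V_{a'}$, there is at most one tie from $u$ to $v$. For each type $e$ from $a$ to $a'$, it is present with type $e$ with probability $d_e/|\mathbf V_{a'}|$.

The seed set $\mathbf S_0$ has size $s$ and is fixed before the ties are drawn. In each round $t\ge1$, every tie gets an independent uniform coin in $[0,1]$. Under action $\ell$, a type-$e$ tie out of $\mathbf S_{t-1}$ recruits its head if its coin is at most $p_e(\ell)$. Recruits stay active, which gives $\mathbf S_t$. Write $N_t=|\mathbf S_t|$.

Define the rates $m_e(\ell)=d_ep_e(\ell)$, and
$$\rho=\max_{a,\ell}\sum_{e:\,e^-=a}m_e(\ell),\qquad p_{\max}=\max_{e,\ell}p_e(\ell).$$
Thus ρ is the amplification parameter of Anonymous (n.d.), with a person's ties replaced by their expectation.

**Definition 3.1 (Regular instances).** Let $\beta\ge100$ be an integer. An instance is *β-regular* if:

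1. $K,|\mathcal L|,\rho\le\beta$, and every community has at least $n/\beta$ members;
2. every ordered pair of communities, equal or not, carries a type, and $m_e(\ell)\ge1/\beta$ for all $e,\ell$;
3. $\sum_{e:\,e^-=a}d_e\ge1+1/\beta$ for every $a$.

It has *low amplification* if also $\rho+p_{\max}\le1-1/\beta$.

Degrees may range from constant to linear in $n$. Fix the absolute constant $C_0=100$, which we have not optimized. **Throughout, we assume $s\ge\beta^{C_0}$**, and we write
$$\alpha=\beta^{-C_0},\qquad \Gamma=\log^*n-\log^*s .$$

**Objective.** Let $N_t^*$ be the largest value of $N_t$ over all words of actions, for the realized ties and coins. It bounds every policy, however well informed.

**Definition 3.2 (Delay).** The *delay* of a policy is the least integer $\Delta\ge0$ such that $N_{t+\Delta}\ge\min\{N_t^*,\alpha n\}$ for all $t$. A policy is *count-only* if it observes nothing but $N_0,N_1,\dots$

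We also use the normalized objective of Anonymous (n.d.), $\widetilde R_T(\pi)=\mathbb E\sum_{t=0}^{T-1}\gamma^t(N_t-s)$. The expectation includes the random graph.

### 3.2. The linear model

Suppose the word $w$ is broadcast, and person $u$ joins in round $\tau_u$, with $\tau_u=0$ for seeds. The unspent recruiting capacity of type $e$ is
$$z_e(t)=\sum_{u\in\mathbf S_t\cap\mathbf V_{e^-}}\ \prod_{i=\tau_u+1}^{t}\bigl(1-p_e(w_i)\bigr).$$
Until saturation, the pair $(z,N)$ approximately follows the *linear model*
$$z\mapsto A_\ell z,\qquad N\mapsto N+m(\ell)^{\top}z,\qquad (A_\ell)_{ef}=(1-p_e(\ell))\mathbb 1[e=f]+m_f(\ell)\mathbb 1[f^+=e^-].\tag{1}$$
A count-only policy knows neither the matrices nor $z$.

## 4. Hardness

Our lower bounds are information-theoretic, and they allow randomized policies.

**Theorem 4.1 (An iterated logarithm is necessary).** *There are absolute constants $c,\Gamma_0>0$ such that the following holds for $\beta=100$, even $n$ and $\Gamma\ge\Gamma_0$. Consider a policy that sees the active set and is told everything about the instance except the boost factors. On some β-regular instance with low amplification, two communities and two messages, its delay is at least $c\Gamma$ with probability at least $1/10$.*

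The instance has two messages of equal or nearly equal value. Switching between them costs a constant delay, because they favor different mixes of users. A message last tried in round $t$ is known only to precision $e^{-O(t)}$, so it must be tried again by round $e^{O(t)}$.

**Theorem 4.2 (Exponential delay above amplification one).** *Fix $\rho_0\in(1,2]$. There is $c>0$ such that, for all sufficiently large β, there are $s$ and $n$ with $\Gamma\le2$ and the following property. Every count-only policy has delay at least $2^{c\sqrt\beta}$, with probability at least $3/4$, on some β-regular instance with $\rho\le\rho_0$ and $p_{\max}\le\beta/n$.*

When $\rho>1$, the recruits of one round can exactly cancel an imbalance between two communities. We use this to build a combination lock that is almost invisible in the counts.

Full information does not repair a myopic rule. Recall that greedy maximizes the expected number of recruits in the current round.

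**Proposition 4.3 (Lower bound for greedy).** *For all large even $n$ and $s\le\sqrt n$, there is a 100-regular instance with low amplification on which the fully informed greedy policy has delay $\Omega(\log n)$ with probability at least $1-e^{-s^{1/3}}$.*

The proofs are in Appendix A.

## 5. Optimal delay for a count-only policy

**The probe word.** A *$b$-system* consists of a vector $u\in\mathbb R^b$ and real $b\times b$ matrices $A_\ell$ with $\|A_\ell\|_2\le b$. It is *reversible* if also $\|A_\ell^{-1}\|_2\le b$. Its output from state $x$ on word $w$ is $f_x(w)=u^\top A_wx$.

Theorem B.1 provides an integer $h=b^{O(1)}$ and a single word $U$ such that, for all $b$-systems, states $x$ and words $v$,
$$|f_x(Uv)|\le e^{h(22|U|+|v|)}\max_{U'\text{ prefix of }U}|f_x(U')|.\tag{2}$$
The length of $U$ is $\exp(b^{O(1)})$, or $b^{O(1)}$ if only reversible systems must be covered. Applied to the difference of two systems, (2) says that models which agree during $U$ also agree afterwards.

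**The policy.** Take $b=\beta^3$ and $q=h\beta^{14}|U|$. Use the short word if low amplification is assumed. Send $\emptyset$ until the count is at least $e^{q^2}$. Then repeat the following *epoch*, where $N$ is the count at its start.

1. **Probe.** Broadcast $U$ and record the counts.
2. **Fit.** Choose a candidate that minimizes the largest error in predicting these counts. A *candidate* is a model (1) with initial state $(\hat z_0,N)$, where $\hat z_0\in[0,N]^{\hat K}$. It must satisfy $\hat K,\hat\rho\le\beta$, condition 2 of Definition 3.1, and low amplification if that is assumed. The numbers $\hat p_e(\ell)$, $\hat m_e(\ell)-1/\beta$ and $\hat z_{0,e}/N$ must be multiples of $1/\lceil N^{1/\beta^3}\rceil$.
3. **Follow.** Let $H=\lceil N^{1/q}\rceil$. Broadcast a word $w$ of length $H$ that maximizes $\|\hat A_w\hat A_U\hat z_0\|$ up to a factor 3.

The policy does not need to know $n$, the horizon or the discount factor.

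**Theorem 5.1 (Delay of the count-only policy).** *On every β-regular instance with $s\ge\beta^{C_0}$, with probability at least $1-e^{-s^{1/3}}$, the policy has delay at most*
$$D_\beta\,(1+\log^*n-\log^*s).$$
*Here $D_\beta=\exp(\beta^{O(1)})$ in general, and $D_\beta=\beta^{O(1)}$ for the low-amplification version on instances with low amplification. Given $U$, each epoch takes $n^{O(1)}$ arithmetic operations.*

**Corollary 5.2 (Discounted objective).** *If also $s<\alpha n$, then for all $T\ge2$ and $\gamma\in(0,1)$ the policy π satisfies*
$$\widetilde R_T(\pi)\ge e^{-D_\beta(1+\Gamma)}\max_{\pi'}\widetilde R_T(\pi'),$$
*where $\pi'$ ranges over all fully informed policies.*

**Interpreting the bound.** By Theorem 4.1, the dependence on $n$ and $s$ is optimal up to constants. By Theorem 4.2, the polynomial bound on $D_\beta$ cannot be extended past $\rho=1$. Low amplification does not mean that recruitment dies out: on every β-regular instance the population grows exponentially.

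**Proof sketch (see Appendix B).** The true linear model and the fitted one both explain the probe up to relative error $N^{-\Omega_\beta(1)}$. By (2), they agree on all continuations of length $\Omega_\beta(\log N)$. Both models forget the composition of the population at an exponential rate, so the agreement extends to length $N^{\Omega_\beta(1)}$. Each epoch therefore loses only a constant factor in population, and there are at most $\Gamma+2$ epochs. Low amplification makes the matrices in (1) invertible, which permits the short probe.

## 6. Conclusion and Discussions

On regular block models with a constant number of seeds, the worst-case value of knowing the network is $\Theta(\log^* n)$ rounds. Looking ahead can be worth $\Omega(\log n)$ rounds. For weak ties, amplification one separates polynomial from exponential dependence on the size of the model.

These results are asymptotic. The exponents of β are large, and we make no empirical claim. The model has finitely many tie types, so it does not cover the continuous baseline probabilities in the experiments of Anonymous (n.d.). Other open cases are targets close to saturation, communities that are not all linked, and responses that drift over time.

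## References

Agarwal, A., Agarwal, S., Assadi, S., and Khanna, S. Learning with limited rounds of adaptivity: Coin tossing, multi-armed bandits, and ranking from pairwise comparisons. *COLT*, 2017.

Akbarpour, M., Malladi, S., and Saberi, A. Diffusion, seeding, and the value of network information. *EC*, 2018.

Aleliunas, R., Karp, R., Lipton, R., Lovász, L., and Rackoff, C. Random walks, universal traversal sequences, and the complexity of maze problems. *FOCS*, 1979.

Anonymous. Optimizing message-driven recruitment on networks. Manuscript under review at ICML, n.d.

Bhatia, R. *Positive Definite Matrices*. Princeton University Press, 2007.

Birkhoff, G. Extensions of Jentzsch's theorem. *Trans. AMS*, 85, 1957.

Cesa-Bianchi, N., Dekel, O., and Shamir, O. Online learning with switching costs and other adaptive adversaries. *NeurIPS*, 2013.

Eckles, D., Esfandiari, H., Mossel, E., and Rahimian, M. A. Seeding with costly network information. arXiv:1905.04325, 2019.

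Heintz, J. and Schnorr, C.-P. Testing polynomials which are easy to compute. *STOC*, 1980.

Kempe, D., Kleinberg, J., and Tardos, É. Maximizing the spread of influence through a social network. *KDD*, 2003.

Kent, J. and Tyler, D. Redescending M-estimates of multivariate location and scatter. *Ann. Statist.*, 19, 1991.

Kong, L., et al. Reaching hidden populations: Generative frontier planning for peer-referral recruitment. arXiv:2606.08360, 2026.

Mannor, S. and Xu, K. Go viral, or not: Rate-optimal control for resource-constrained branching processes. arXiv:1203.1072, 2012.

Pan, Y., et al. Adaptive multi-round allocation with stochastic arrivals. arXiv:2605.12111, 2026.

Petreczky, M. and Bako, L. On the notion of persistence of excitation for linear switched systems. arXiv:1103.1349, 2011.

Pollack, R. and Roy, M.-F. On the number of cells defined by a set of polynomials. *C. R. Acad. Sci. Paris*, 316, 1993.

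Rivest, R. and Schapire, R. Inference of finite automata using homing sequences. *Inform. Comput.*, 103, 1993.

Rota, G.-C. and Strang, G. A note on the joint spectral radius. *Indag. Math.*, 22, 1960.

Sontag, E. On the observability of polynomial systems, I: Finite-time problems. *SIAM J. Control Optim.*, 17, 1979.

Warren, H. Lower bounds for approximation by nonlinear manifolds. *Trans. AMS*, 133, 1968.

Wen, Z., Kveton, B., Valko, M., and Vaswani, S. Online influence maximization under independent cascade model with semi-bandit feedback. *NeurIPS*, 2017.

Wiesel, A. Geodesic convexity and covariance estimation. *IEEE Trans. Signal Process.*, 60, 2012.

## A. Deferred proofs

### A.1. Technical lemmas: recruitment follows the linear model

For a word $w$, let $Y_a(t)$ be the number of recruits in $\mathbf V_a$ in round $t+1$. Put
$$\mu_a(t)=\sum_{f:\,f^+=a}m_f(w_{t+1})z_f(t),\qquad \varepsilon_t=\beta^3\bigl(N_t^{-1/4}+N_t/n\bigr).$$
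Then $z_e(t+1)=(1-p_e(w_{t+1}))z_e(t)+Y_{e^-}(t)$. Replacing $Y$ by μ gives (1).

**Lemma A.1 (Linearization).** *There is an event $\mathcal E$ of probability at least $1-e^{-s^{1/3}}$ on which the following hold for every word, every $t$ with $N_t<\alpha n$, and all $i\le j\le t+1$.*

*(a) $|Y_a(t)-\mu_a(t)|\le\varepsilon_t\mu_a(t)$ for all $a$, and $\sum_{k\le t}\varepsilon_k\le\beta^{-2}$.*

*(b) $N_j/(8\beta)\le\|z(j)\|\le\beta N_j$, and $\beta^{-3}e^{(j-i)/(5\beta^2)}\le N_j/N_i\le(3\beta)^{j-i}$.*

*(c) Each coordinate of $(z(j),N_j)$ is within a factor $1\pm2\sum_{k=i}^{j-1}\varepsilon_k$ of the value that (1) predicts from $(z(i),N_i)$.*

The run of any policy coincides with the run of the word it ends up sending. The lemma therefore covers all policies at once.

*Proof.* Fix a word and condition on $\mathbf S_0,\dots,\mathbf S_t$. This history is an intersection, over people $v$, of events that involve only the ties into $v$ and their coins. For an inactive $v$, the event says that no $u\in\mathbf S_t$ has recruited $v$ so far.

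Hence the inactive members of $\mathbf V_a$ are recruited independently in the next round, as in the Reed–Frost model. Each is recruited with probability $1-\prod_{u\in\mathbf S_t}(1-h_u)$. Here $h_u$ is the probability that the pair $(u,v)$ first succeeds in round $t+1$, divided by the probability that it has not succeeded earlier. The numerators sum to $\mu_a(t)/|\mathbf V_a|$, and each denominator lies in $[1-t\rho/|\mathbf V_a|,1]$. Also $\sum_a\mu_a(t)\le\rho N_t$. So $Y_a(t)$ is conditionally binomial, and its mean satisfies
$$|\bar\mu_a(t)-\mu_a(t)|\le2\beta^2(N_t/n)\,\mu_a(t)\qquad\text{if }t\le N_t<\alpha n.\tag{3}$$

Let $\nu_t=s\beta^{-7}e^{t/(5\beta^2)}$. Define $\mathcal E$ as the event that, for all words and all $t,a$,
$$\bar\mu_a(t)\ge\nu_t\ \Longrightarrow\ |Y_a(t)-\bar\mu_a(t)|\le\bar\mu_a(t)^{3/4}.$$
By the Chernoff bound and $s\ge\beta^{100}$, it fails with probability at most $\sum_t2\beta^{t+2}e^{-\sqrt{\nu_t}/3}\le e^{-s^{1/3}}$.

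On $\mathcal E$ we use induction on $t$. Let $\varphi_e=\min\{d_e,2\}$ and $\Phi(i)=\sum_e\varphi_ez_e(i)$. We have $\sum_{e^-=a}\varphi_e\ge1+1/\beta$ and $\varphi_ep_e\le m_e$. So whenever (a) holds at time $i$,
$$\Phi(i+1)-\Phi(i)\ge\bigl[(1+\beta^{-1})(1-\beta^{-2})-1\bigr]\sum_a\mu_a(i)\ge\frac1{2\beta}\sum_a\mu_a(i).$$
The last sum is at least $\|z(i)\|/\beta\ge\Phi(i)/(2\beta)$. It is also at least $(N_{i+1}-N_i)/2$. Since $\Phi(0)\ge s$, validity of (a) up to time $i$ gives
$$\Phi(i+1)\ge e^{1/(5\beta^2)}\Phi(i),\qquad N_{i+1}\le4\beta\,\Phi(i+1).\tag{4}$$
Together with $\Phi\le2\|z\|\le2\beta N$ and $N_{i+1}\le(1+2\rho)N_i$, this yields (b) up to time $i+1$.

Now assume (a) before time $t$, and let $N_t<\alpha n$. By (b), both parts of $\sum_{k\le t}\varepsilon_k$ are bounded by geometric series, with total at most $\beta^{10}(s^{-1/4}+\alpha)\le\beta^{-2}$. Every earlier round recruited someone, so $t\le N_t$. Every community has a type into $a$, so for $t\ge1$,
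$$\mu_a(t)\ge\frac{N_t-N_{t-1}}\beta\ge\frac{\|z(t-1)\|}{2\beta^2}\ge\frac{N_t}{\beta^5}.$$
Also $\mu_a(0)\ge s/\beta$. By (3) and (4), $\bar\mu_a(t)\ge N_t/(2\beta^5)\ge\nu_t$. The definition of $\mathcal E$ and (3) now give (a) at time $t$.

Finally, all coefficients in (1) are nonnegative, so the relative errors in (a) multiply. This gives (c). ∎

Call a family of nonnegative matrices *mixing* if all column sums lie in $[1/\beta,1+\beta^2]$ and every product of two members has all entries at least $\beta^{-2}$. The matrices (1) of an instance or a candidate are mixing, because for any $e,f$ there is a type from $f^+$ to $e^-$.

Let $g_t=\max_{|w|=t}\|A_w\|$. The joint spectral radius (Rota and Strang, 1960) is $\lambda=\lim g_t^{1/t}=\inf g_t^{1/t}$. For an instance, the first inequality in (4) holds for the linear model too, so $\lambda\ge e^{1/(5\beta^2)}$.

**Lemma A.2 (Growth).** *For a mixing family, $x\ge0$ and $t\ge0$,*
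$$\beta^{-7}\lambda^t\|x\|\le\max_{|w|=t}\|A_wx\|\le\beta^7\lambda^t\|x\|.$$

*Proof.* Any two letters map $x$ to a vector whose entries are all at least $\beta^{-2}\|x\|$. Following them by a word that attains $g_t$ gives norm at least $\beta^{-2}g_t\|x\|$. Iterating shows $\lambda^{t+2}\ge\beta^{-2}g_t$. Since $\lambda^2\le\beta^5$, the upper bound follows. The same construction with $g_{t-2}\ge\lambda^{t-2}$ gives the lower bound for $t\ge2$. For $t\le1$, use the column sums. ∎

The lower-bound instances have $p_{\max}\le\beta/n$. For these it suffices to track the vector $x(t)$ of active counts by community. Put $B_\ell=I+M_\ell$, where $(M_\ell)_{a'a}$ is the sum of $m_e(\ell)$ over the types from $a$ to $a'$. This family is mixing. In the rest of Appendix A, λ denotes its joint spectral radius. The *loss* of a word $w$ is
$$|w|\ln\lambda-\ln\bigl(\|B_wx(0)\|/s\bigr).$$

**Lemma A.3 (Loss causes delay).** *Let $p_{\max}\le\beta/n$. On $\mathcal E$, if the first $T$ actions of a policy have loss $G$ and $N_T<\alpha n$, then its delay is at least $(G-15\ln\beta)/\ln\lambda-1$.*

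*Proof.* We have $(1-tp_{\max})x_{e^-}(t)\le z_e(t)\le x_{e^-}(t)$. By Lemma A.1(b), $t\le5\beta^2\ln n$ while $N_t<\alpha n$. So Lemma A.1(a) shows that, for every word, $x(t)$ is within a factor 2 of $B_{w_1\cdots w_t}x(0)$, up to and including the first time $N_t\ge\alpha n$.

Let τ be that time for the policy, and let $\tau^*$ be its minimum over all words. Lemma A.2 gives
$$\tfrac12\beta^{-7}\lambda^{\tau^*-1}s\le\alpha n\le2\beta^7\lambda^{\tau}e^{-G}s.$$
The delay is at least $\tau-\tau^*$, and the claim follows. ∎

### A.2. Proof of Theorem 4.1

Take the complete directed graph on two communities of size $n/2$, with baseline probability $1/(5n)$. All baseline rates are $1/10$. Message $i\in\{1,2\}$ multiplies the probabilities inside community $i$ by $\kappa_i\in[2,3]$. These instances are 100-regular, with $\rho\le0.4$ and low amplification. The matrices $B_\ell$ are symmetric, so $\lambda=\max_\ell\|B_\ell\|_2$. Also $\|B_wx(0)\|\le\sqrt2\,s\|B_w\|_2$.

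Let $T=\lfloor\sqrt{\ln n}\rfloor$ and $J=\lceil\Gamma/2\rceil$. Put $t_1=s+\Gamma$ and $t_{j+1}=16^{t_j}$. Then
$$\log^*t_{J+1}\le\log^*s+\log^*\Gamma+J+O(1).$$
For large $\Gamma_0$, the intervals of rounds $I_j=(t_j,t_{j+1}]$ with $j\le J$ therefore all end by time $T$. On $\mathcal E$ we have $N_T\le300^Ts<\alpha n$. Run the policy with $\kappa_1=\kappa_2=2$.

**Case 1: with probability at least 0.11, the action changes inside at least $J/10$ intervals.** The matrices $B_1$ and $B_2$ are positive definite. They have the same simple top eigenvalue λ, with different eigenvectors. Also $\|B_\emptyset\|_2<\lambda$. Hence there is an absolute $c_1>0$ such that $\|B_\ell B_{\ell'}\|_2\le e^{-c_1}\lambda^2$ whenever $\ell\ne\ell'$. On the stated event the loss is at least $c_1J/10-1$, and Lemma A.3 finishes this case.

**Case 2: otherwise.** An interval with a constant action omits one of the two messages. The expected number of such intervals is at least $0.8J$. So there are $i,j$ such that message $i$ is omitted throughout $I_j$ with probability at least 0.4.

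Raise $\kappa_i$ by $\xi=4^{-t_j}$, and couple the two runs through the same coins and the same internal randomness. They differ by round $t_j$ with probability at most
$$\sum_{t<t_j}\mathbb E[N_t]\cdot\frac n2\cdot\frac\xi{5n}\le\xi s2^{t_j}<0.01 .$$
If they have not differed, they continue to agree while message $i$ is not sent. Thus in the new instance, message $i$ is omitted throughout $I_j$ with probability at least 0.39.

By the Rayleigh quotient, λ has increased by $\Omega(\xi)$. The other two matrices are unchanged. The loss is therefore at least $\Omega(\xi|I_j|)-1\ge\Gamma$, and Lemma A.3 applies again. ∎

### A.3. Proof of Theorem 4.2

**Construction.** Set
$$k=\Bigl\lfloor\frac{(\rho_0-1)\sqrt\beta}{50}\Bigr\rfloor,\quad\chi=\frac{\rho_0-1}{10k},\quad L=\lceil16/\chi^2\rceil,\quad\epsilon=L^{-k/2},\quad T=\lfloor L^k/100\rfloor.$$
Let $s$ and $n$ be the least multiples of $2k$ above $\beta^{C_0}$ and $\exp(e^\beta)$, respectively. Then $\Gamma\le2$.

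There are $2k$ equal communities $(j,\sigma)$, where $1\le j\le k$ and $\sigma=\pm1$. The seeds are spread equally among them. There are $L$ messages, and each doubles the probability of the ties that carry its label. Fix a secret word $\omega$ of $k$ messages.

Every ordered pair of communities carries three types, each with degree $n/(6k)$ and baseline rate χ. The first type carries all labels, and the others carry none. We then make three changes.

- **Swap.** Add 1 to the rate of the third type from $(j,\sigma)$ to $(j,-\sigma)$.
- **Links.** Give sign σ to every pair with target $(1,\sigma)$. For $j\ge2$, give sign $\sigma\sigma'$ to the pair from $(j-1,\sigma')$ to $(j,\sigma)$. On a positive pair into level $j$, add the label $\omega_j$ to the second type. On a negative pair into level $j$, remove $\omega_j$ from the first type.
- **Payoff.** Add $\sigma\chi\epsilon$ to the rate of every third type out of $(k,\sigma)$.

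The instance is β-regular, with $\rho\le1+10k\chi=\rho_0$ and $p_{\max}\le12k/n$.

Write $X_j=x_{j,+}-x_{j,-}$ and $X_0=N$. Let $a_\ell=4$ for a message and $a_\emptyset=3$. Then
$$(M_\ell x)_{j,\sigma}=x_{j,-\sigma}+a_\ell\chi N+\sigma\chi\mathbb 1[\ell=\omega_j]X_{j-1}+\chi\epsilon X_k .\tag{5}$$
So $B_\ell$ acts by
$$X_j\mapsto2\chi\mathbb 1[\ell=\omega_j]X_{j-1},\qquad N\mapsto(2+2ka_\ell\chi)N+2k\chi\epsilon X_k.\tag{6}$$

**Missing the secret is costly.** Let $\lambda_0=2+8k\chi<3$. If a word does not contain ω as a consecutive subword, then $X_k$ stays zero in (6), and $N$ grows by at most $\lambda_0$ per round. Repeating ω followed by any one message multiplies $N$ by at least $\lambda_0^{k+1}+k\epsilon(2\chi)^{k+1}$ every $k+1$ rounds. Hence $\ln(\lambda/\lambda_0)\ge\epsilon(\chi/2)^{k+1}/4$. A word of length $T$ that avoids ω thus has loss at least
$$T\ln(\lambda/\lambda_0)\ge2^k\chi/1600.\tag{7}$$

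**The secret is rarely found.** Let $P_\epsilon$ be the law of the process in which the numbers of recruits are independent Poisson variables with means (5). On $\mathcal E$ we have $N_T\le s(3\beta)^T\le n^{0.1}$. By (3) and the Poisson approximation of the binomial, each conditional law of $Y_a(t)$ is then within $n^{-1/2}$ of its Poisson version in total variation. So the true process can be coupled with $P_\epsilon$ for $T$ rounds, with failure probability at most 0.02.

Let $P_0$ be the Poisson process without the payoff term. Under $P_0$, given the whole past, the total number of recruits is Poisson with mean $(1+2ka_\ell\chi)N$. The law of a count-only policy's actions therefore does not depend on ω. Let ζ be the first round in which ω is completed. By averaging, some ω has $P_0(\zeta\le T)\le T/L^k\le0.01$. Fix this ω.

Under $P_0$, the first recursion in (6) holds with an added noise term $\xi_j(t)$. This term has conditional mean zero and conditional variance at most $2N_t$. Unroll the recursion for $t<\zeta$. The term coming from $X_0$ vanishes because ω has not been sent, and $X_j(0)=0$ for $j\ge1$. Therefore
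$$|X_k(t)|\le\sum_{0\le i<\min\{k,t\}}(2\chi)^i\,|\xi_{k-i}(t-1-i)|.$$
Since $N_t$ is nondecreasing and $2\chi\le0.2$, Minkowski's inequality gives $\mathbb E_0\bigl[\mathbb 1[t<\zeta]X_k(t)^2/N_t\bigr]\le4$.

Every mean in (5) is at least $\chi N$, and $\mathrm{KL}(\mathrm{Poi}(\mu)\,\|\,\mathrm{Poi}(\mu'))\le(\mu-\mu')^2/\mu'$. By the chain rule, the processes stopped at $\min\{\zeta,T\}$ satisfy
$$\mathrm{KL}(P_0\|P_\epsilon)\le T\cdot2k\chi\epsilon^2\cdot4\le0.01.$$
Pinsker's inequality gives $P_\epsilon(\zeta\le T)\le0.09$. So with probability at least $3/4$, the event $\mathcal E$ holds and the policy avoids ω for $T$ rounds. Lemma A.3 and (7) complete the proof. ∎

### A.4. Proof of Proposition 4.3

Take the complete directed graph on two equal communities, with the seeds in the first. Give the pairs $1\to1$, $1\to2$, $2\to1$, $2\to2$ the baseline rates $0.1$, $0.2$, $0.01$, $0.01$. Message 1 doubles the first rate, and message 2 doubles the second. Then $\rho=0.5$.

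While $N_t<\alpha n$, the expected gains of the two messages over $\emptyset$ are $0.1x_1$ and $0.2x_1$, up to factors $1\pm O(\alpha)$. So greedy always sends message 2. The spectral radius of $B_1$ is $1.21$, and that of $B_2$ is below $1.14$. The loss after $T$ rounds is thus at least $T\ln(1.21/1.14)-O(1)$. Apply Lemma A.3 with $T=\lfloor(\ln n)/20\rfloor$. ∎

## B. Proofs for the count-only policy

### B.1. The probe word

**Theorem B.1.** *For every integer $b\ge10$ and every alphabet of at most $b$ letters, there are an integer $h$ with $b\le h\le b^{O(1)}$ and a nonempty word $U$ of length $\exp(b^{O(1)})$ such that (2) holds for all $b$-systems. For reversible systems, length $b^{O(1)}$ suffices. In both cases, a uniformly random word of that length works with probability at least $1-2^{-b}$.*

*Proof.* **Step 1: a norm that measures what the outputs can see.** Let $r=b^2$, and let $W_k$ be the first $k$ letters of a uniformly random word. Define
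$$|x|^2=\sum_{k<r}\mathbb E f_x(W_k)^2 .$$
We have $\mathbb Ef_x(W_k)^2=x^\top\Psi^k(uu^\top)x$, where $\Psi(Y)=\mathbb E_\ell A_\ell^\top YA_\ell$. The linear map Ψ acts on a space of dimension $r$ and has spectral radius at most $b^2$. By Cayley–Hamilton, $\mathbb Ef_x(W_r)^2\le(1+b^2)^r|x|^2$. Hence
$$|A_\ell x|^2\le b\sum_{k=1}^r\mathbb Ef_x(W_k)^2\le b\bigl(1+(1+b^2)^r\bigr)|x|^2.$$
In the reversible case, Cayley–Hamilton also writes $A_\ell^{-1}$ as a polynomial in $A_\ell$ of degree less than $b$. The absolute values of its coefficients sum to at most $(1+b)^b$.

So for a suitable $h=b^{O(1)}$, depending only on $b$, each $A_\ell$ expands $|\cdot|$ by at most $e^h$. In the reversible case, so does each $A_\ell^{-1}$. Also $|u^\top x|\le|x|$. In Steps 2 and 3 we pass to the quotient by the null space of $|\cdot|$ and use orthonormal coordinates there. The dimension is at most $b$, and $u$ has length at most 1.

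**Step 2: a random word detects one vector.** Put $R=48b^6$ and $\Lambda=10Rh$. Let $\delta=b^{-r}$ in general, and $\delta=1/(20b)$ in the reversible case. We claim that every unit vector $y$ satisfies
$$\Pr\Bigl[\max_{t\le R}|f_y(W_t)|\ge e^{-\Lambda}\Bigr]\ge\delta.\tag{8}$$
In general, some word of length less than $r$ has $|f_y|\ge1/b$, and this proves (8).

In the reversible case, suppose that (8) fails. Let $X_t=e^\Lambda A_{W_t}y$. For all $t\le R$,
$$e^{0.9\Lambda}\le|X_t|\le e^{1.1\Lambda},\qquad\Pr[|u^\top X_t|>1]\le\delta .$$
We fit an ellipsoid to the law of each $X_t$. We then show that, over some window of time, every letter maps each ellipsoid close to the next one.

For positive definite matrices, let $\operatorname{dist}(\Sigma,\Sigma')=\|\log(\Sigma^{-1/2}\Sigma'\Sigma^{-1/2})\|_F$. We use three standard facts about this metric (Bhatia, 2007, Chapter 6). The maps $\Sigma\mapsto A\Sigma A^\top$ with $A$ invertible are isometries. The geodesics are the curves $\tau\mapsto\Sigma^{1/2}e^{\tau Z}\Sigma^{1/2}$ with $Z$ symmetric. The midpoint $\Sigma''$ of Σ and $\Sigma'$ satisfies
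$$\operatorname{dist}(\Sigma'',I)^2\le\tfrac12\operatorname{dist}(\Sigma,I)^2+\tfrac12\operatorname{dist}(\Sigma',I)^2-\tfrac14\operatorname{dist}(\Sigma,\Sigma')^2 .$$

Let $\Sigma_t$ minimize the continuous, coercive, nonnegative function
$$F_t(\Sigma)=\frac{\operatorname{dist}(\Sigma,I)^2}\Lambda+10b\,\mathbb E\ln\bigl(1+X_t^\top\Sigma^{-1}X_t\bigr).$$
Along a geodesic, the logarithm is a log-sum-exp function and hence convex. Comparing $\Sigma_t$ with the midpoint of $\Sigma_t$ and Σ gives
$$F_t(\Sigma)\ge F_t(\Sigma_t)+\operatorname{dist}(\Sigma,\Sigma_t)^2/(2\Lambda).\tag{9}$$
Trying $\Sigma=e^{2.2\Lambda}I$ shows that
$$F_t(\Sigma_t)\le5b\Lambda,\qquad\operatorname{dist}(\Sigma_t,I)\le\sqrt{5b}\,\Lambda.\tag{10}$$

*The ellipsoids move consistently.* Put $\Sigma^\ell=A_\ell^{-1}\Sigma_{t+1}A_\ell^{-\top}$. Then $\operatorname{dist}(\Sigma^\ell,I)\le\operatorname{dist}(\Sigma_{t+1},I)+2h\sqrt b$. Since $X_{t+1}=A_\ell X_t$ for an independent uniform letter $\ell$, (10) gives
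$$\mathbb E_\ell F_t(\Sigma^\ell)\le F_{t+1}(\Sigma_{t+1})+10hb.$$
Let $\theta_t=\max_\ell\operatorname{dist}(A_\ell\Sigma_tA_\ell^\top,\Sigma_{t+1})$. By (9),
$$\theta_t^2/(2\Lambda b)\le F_{t+1}(\Sigma_{t+1})-F_t(\Sigma_t)+10hb .$$
Summing gives $\sum_{t<R}\theta_t^2\le12b^2\Lambda^2$. Divide the $R$ times into windows of length $r$. By averaging and Cauchy–Schwarz, some window has $\sum\theta_t\le rb\Lambda\sqrt{12/R}=\Lambda/2$. If this window starts at $t_0$, the triangle inequality yields
$$A_v\Sigma_{t_0}A_v^\top\preceq e^{\Lambda/2}\,\Sigma_{t_0+|v|}\qquad\text{for every word $v$ with }|v|\le r.\tag{11}$$

*The ellipsoids are thin in direction $u$.* Along the geodesic in direction $Z$, the derivative of $\operatorname{dist}(\Sigma,I)^2$ at $\tau=0$ is $2\operatorname{tr}(Z\log\Sigma)$. The first-order condition at $\Sigma_t$ is therefore
$$\Sigma_t\log\Sigma_t=5b\Lambda\;\mathbb E\,\frac{X_tX_t^\top}{1+X_t^\top\Sigma_t^{-1}X_t}.$$
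Let $\sigma=u^\top\Sigma_tu$. The function $x\ln x$ is convex and vanishes at 0, and $u$ has length at most 1. So Jensen's inequality gives $\sigma\ln\sigma\le u^\top(\Sigma_t\log\Sigma_t)u$. By Cauchy–Schwarz, $(u^\top X_t)^2\le\sigma X_t^\top\Sigma_t^{-1}X_t$. Splitting the expectation according to whether $|u^\top X_t|\le1$ gives
$$\sigma\ln\sigma\le5b\Lambda(1+\delta\sigma).$$
Either $\sigma<1/\delta$, or $\ln\sigma\le10b\Lambda\delta=\Lambda/2$. In both cases,
$$u^\top\Sigma_tu\le e^{\Lambda/2}.\tag{12}$$

*Contradiction.* By (10), some outcome $X$ of $X_{t_0}$ has $X^\top\Sigma_{t_0}^{-1}X\le e^{\Lambda/2}$. Cauchy–Schwarz, (11) and (12) give $(u^\top A_vX)^2\le e^{1.5\Lambda}$ for all $|v|\le r$. So $|X|^2\le re^{1.5\Lambda}<e^{1.8\Lambda}$, which is impossible. This proves (8).

**Step 3: a random word handles all states of one system.** Let $W$ consist of $J=2b/\delta$ random blocks of length $R$. We construct subspaces $Z_i$, which do not depend on the initial state $x$, with the following property. If $|f_x|\le\eta$ on all prefixes of $W$, then the state after $i$ blocks is within $(e^{2\Lambda i}-1)\eta$ of $Z_i$.

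Let $Z_0$ be the whole space. If $Z_i\ne0$, fix a unit vector $y\in Z_i$ before drawing the next block. Call that block *successful* if it has a prefix $v$ with $|f_y(v)|\ge e^{-\Lambda}$. In that case put $Z'=\{x'\in Z_i:f_{x'}(v)=0\}$. In all other cases put $Z'=Z_i$. Let $Z_{i+1}$ be the image of $Z'$ under the block.

To verify the property, suppose the state is within $c\eta$ of some $x'\in Z_i$. After a success, $|f_{x'}(v)|\le(1+e^{\Lambda/10}c)\eta$. Subtracting a multiple of $y$ then moves $x'$ into $Z'$, by a distance at most $e^\Lambda$ times this amount. The block expands distances by at most $e^{\Lambda/10}$. So in every case the new distance is at most
$$e^{\Lambda/10}\bigl(c+e^\Lambda(1+e^{\Lambda/10}c)\bigr)\eta\le\bigl(e^{2\Lambda}(c+1)-1\bigr)\eta,$$
as required.

Each success lowers the dimension. By (8) and Markov's inequality, $Z_J=0$ with probability at least $1/2$. In that case
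$$|A_Wx|^2\le e^{4\Lambda J}\sum_{W'\text{ prefix of }W}f_x(W')^2\qquad\text{for all }x.\tag{13}$$

**Step 4: one word handles all systems.** Return to the original coordinates. For a fixed $W$, (13) says that a certain symmetric matrix is positive semidefinite. This is decided by the signs of its principal minors. These are polynomials of degree at most $2b(JR+r+1)$ in the at most $b^3+b$ entries of the system. Over all $W$ there are at most $2^bb^{JR}$ such polynomials.

Any $M\ge p$ real polynomials of degree at most $d$ in $p$ variables realize at most $(8edM/p)^p$ patterns of signs in $\{-,0,+\}$ (Warren, 1968; Pollack and Roy, 1993). So, as the system varies, the set of words satisfying (13) takes at most $2^P$ values, for an integer $P=b^{O(1)}J$.

Let $U$ be the concatenation of $P+b$ independent copies of $W$. By Step 3 and a union bound, with probability at least $1-2^{-b}$, every system in the class satisfies (13) for one of the copies. Apply (13) to the state at the start of that copy. Each later letter expands $|\cdot|$ by at most $e^h$. Since $e^{2\Lambda J}\sqrt{JR+1}\le e^{21h|U|}$, we obtain (2). ∎

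### B.2. From short predictions to long ones

For a model (1) with state $z\ge0$, let $y(v)=m(\emptyset)^\top A_vz$. This is the predicted number of sign-ups in a silent round after $v$. It is within a factor β of $\|A_vz\|$.

**Lemma B.2.** *Consider an instance's model with state $z\ne0$ and a candidate's model with state $\hat z$. Let $h\ge\beta$ and $H\ge1$. Suppose that $|y(v)-\hat y(v)|\le\eta e^{h|v|}\|z\|$ for all $v$, where $\eta\le(2H)^{-h\beta^{10}}$. Then $|\ln y(v)-\ln\hat y(v)|\le1$ for all $|v|\le H$.*

*Proof.* Let $k=\lceil\beta^8\ln(4\beta H)\rceil$ and $\eta'=\eta e^{2h(k+2)}$. Since $k+2\le\beta^9\ln(2H)$, we have $\eta'\le1/(12H)$. Also $y(v)\ge\beta^{-1-|v|}\|z\|$. Therefore
$$|\ln y(v)-\ln\hat y(v)|\le2\eta'\qquad\text{for }|v|\le k+1.\tag{14}$$
In particular, $\hat z\ne0$.

Hilbert's projective distance between positive vectors is $\ln\max_{e,f}(x_ex'_f/x_fx'_e)$. Nonnegative matrices without zero rows do not increase it. A matrix whose image has diameter $D$ contracts it by the factor $\tanh(D/4)$ (Birkhoff, 1957). Products of two mixing matrices have entries in $[\beta^{-2},\beta^5]$. For them $D\le14\ln\beta$, and the factor is at most $1-\beta^{-7}$. So any $k$ letters bring any two nonzero nonnegative vectors within distance $\beta e^{-k/\beta^8}\le1/(4H)$.

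The increment $\ln y(v\ell)-\ln y(v)$ is the logarithm of a ratio of two nonnegative linear functions of $A_vz$. It is therefore 1-Lipschitz in this distance. If $|v|\ge k$, replacing $v$ by its last $k$ letters changes the increment by at most $1/(4H)$. The same holds for $\hat y$.

By (14), corresponding increments of the two models thus differ by at most $4\eta'+1/(2H)$. Summing at most $H$ increments gives a total difference of at most $(4H+2)\eta'+1/2\le1$. ∎

### B.3. Proof of Theorem 5.1

Assume $s<\alpha n$, since otherwise the delay is zero. Work on the event $\mathcal E$. Let λ be the joint spectral radius of the true matrices $A_\ell$.

**The probe applies.** Run the true linear model and a candidate side by side, and output the difference of their counts. This system has dimension at most $2\beta+2$, and its matrix entries are at most $\beta+1$. After padding with an identity block, it is a $\beta^3$-system.

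Under low amplification it is reversible. To see this, use the norm $\|z\|_*=\sum_a\max_{e^-=a}|z_e|$. By (1),
$$\|(A_\ell-I)z\|_*\le p_{\max}\|z\|_*+\sum_fm_f(\ell)|z_f|\le(p_{\max}+\rho)\|z\|_*\le(1-1/\beta)\|z\|_* .$$
So $\|A_\ell^{-1}\|_*\le\beta$. The inverse of (1) is $(z,N)\mapsto(A_\ell^{-1}z,\,N-m(\ell)^\top A_\ell^{-1}z)$, whose entries have absolute value at most β. The same holds for candidates.

**The deficit.** In the next two parts we consider only times with $N_t<\alpha n$. Define the *deficit* at time $t$ as $t\ln\lambda-\ln(\|z(t)\|/s)$. It is at most zero initially. By Lemma A.1(c) and the bounds on column sums, any $j$ rounds raise it by at most $5j\ln\beta$. We call this the *trivial bound*. By Lemma A.1(b), the initial wait lasts at most $q^3$ rounds, so it raises the deficit by at most $q^4$.

**During an epoch, the deficit rises by at most $q^4$.** Let the epoch start with count $N\ge e^{q^2}$. By Lemma A.1(b), at most $q\ln(n/N)$ further rounds have a count below $\alpha n$. If $n/N<e^{q^2}$, the trivial bound suffices.

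Otherwise, put $M=\min\{N,n/N\}\ge e^{q^2}$. The count stays below $(3\beta)^{|U|}N<\alpha n$ during the probe. By Lemma A.1(c), the true linear model, started from the true state, predicts the probe's counts within $\beta^{O(|U|)}M^{-1/4}N$. Rounding its parameters and state down to the grid gives a candidate, and changes the predictions by at most $\beta^{O(|U|)}N^{1-1/\beta^3}$. The chosen candidate fits at least as well. Hence it agrees with the true linear model within $\beta^{O(|U|)}M^{-1/\beta^3}N$ on every prefix of $U$.

Let $z$ and $\hat z$ be the states of these two linear models after $U$. We have $\|z\|\ge\beta^{-|U|}N/(8\beta)$. Apply (2) to the words $v$ and $v\emptyset$, and subtract. This gives
$$|y(v)-\hat y(v)|\le\eta e^{h|v|}\|z\|,\qquad\eta=e^{O(h|U|)}M^{-1/\beta^3}\le M^{-1/(2\beta^3)}.$$
Let $H'=\lceil M^{1/q}\rceil\le H$. Then $2H'\le M^{2/q}$, and the choice of $q$ gives $\eta\le(2H')^{-h\beta^{10}}$. By Lemma B.2,
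$$\|A_vz\|\text{ and }\|\hat A_v\hat z\|\text{ are within a factor }e\beta^2\text{ for all }|v|\le H'.\tag{15}$$

Let $\hat\lambda$ be the candidate's joint spectral radius. By Lemma A.2, the planned word $w$ satisfies $\|\hat A_w\hat z\|\ge\frac13\beta^{-7}\hat\lambda^H\|\hat z\|$. Let $v$ be its prefix of length $j$. The remaining letters multiply the norm by at most $\beta^7\hat\lambda^{H-j}$. Therefore
$$\|\hat A_v\hat z\|\ge\beta^{-15}\hat\lambda^j\|\hat z\|\ge\beta^{-22}\max_{|v'|=j}\|\hat A_{v'}\hat z\|.$$
For $j\le H'$, (15) and Lemma A.2 transfer this to the true model:
$$\|A_vz\|\ge\beta^{-27}\max_{|v'|=j}\|A_{v'}z\|\ge\beta^{-34}\lambda^j\|z\|.$$
By Lemma A.1(c), the actual state is at least $\frac12A_vz$. So the probe and the first $H'$ planned rounds raise the deficit by only $O(|U|\ln\beta)$.

If $H'<H$, then $M=n/N$. The number of remaining rounds with count below $\alpha n$ is then at most
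$$\max\{0,\ q\ln M-M^{1/q}\}\le q^2\ln(q^2).$$
The trivial bound covers these rounds, and the claim follows.

**There are at most $\Gamma+2$ epochs.** Consider the epochs that start below $\alpha n$. Let $x_j=N^{1/(4q)}$, where $N$ is the count at the start of epoch $j$. Then $x_j\ge e^{q/4}$, and the epoch lasts at least $x_j^4$ rounds. Lemma A.1(b) gives
$$x_{j+1}\ge\exp\bigl(x_j^4/(20q\beta^2)\bigr)\ge e^{x_j}.$$
For $N\ge e^{q^2}$ we have $N^{1/(4q)}\ge\ln N$. So $x_1\ge\ln s$, and hence $x_2\ge s$. Since $x_j\le n$, we get $j\le\Gamma+2$.

**Comparison with the planner.** While $N_t<\alpha n$, the deficit is at most $G=q^4(\Gamma+3)$. So for all $t$,
$$N_t\ge\min\{\alpha n,\ s\lambda^te^{-G}/\beta\}.\tag{16}$$
For any word, Lemmas A.1 and A.2 give $N_t\le8\beta\|z(t)\|\le\beta^{10}s\lambda^t$, up to and including the first time that $N_t\ge\alpha n$. After that time the count can grow by at most a factor $1/\alpha$. Thus for all $t$,
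$$N_t^*\le\beta^{10}s\lambda^t/\alpha.\tag{17}$$
Since $\ln\lambda\ge1/(5\beta^2)$, the delay is at most $5\beta^2(G+O(\ln\beta))=q^{O(1)}(1+\Gamma)$. Theorem B.1 gives the two bounds on $D_\beta$.

**Running time.** There are at most $\beta^{2\beta+2}(2\beta N^{1/\beta^3})^{3\beta^2}\le N$ candidates, so fitting can be done by enumeration. For planning, use dynamic programming. After each letter, round every nonzero coordinate down to a power of $1+1/H$, and keep one word per rounded vector. The total loss is at most a factor $(1+1/H)^H<3$. From the second letter on, all coordinates are within a factor $\beta^{O(H)}$ of $\|\hat z\|$. So each step keeps at most $O(H^2\ln\beta)^\beta\le N$ vectors. ∎

### B.4. Proof of Corollary 5.2

Enlarging the seed set can only increase $N_t^*$. Apply (17) to a fixed superset of $2^js$ seeds. This gives
$$\Pr\bigl[N_t^*>2^j\beta^{10}s\lambda^t/\alpha\bigr]\le e^{-(2^js)^{1/3}},$$
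and the bound is trivial when $2^js\ge\alpha n$. Summing over $j\ge0$ yields $\mathbb EN_t^*\le\min\{n,\ 2\beta^{10}s\lambda^t/\alpha\}$.

On $\mathcal E$ we have $N_1\ge(1+1/(2\beta))s$. Hence $N_t-s\ge N_t/(3\beta)$ for all $t\ge1$. By (16),
$$\mathbb E[N_t-s]\ge\beta^{-O(1)}e^{-G}\,\mathbb EN_t^*\qquad(t\ge1).$$
Multiply by $\gamma^t$ and sum over $1\le t<T$. Every policy has $N_t-s\le N_t^*$, so the claim follows with $D_\beta=q^{O(1)}$. ∎
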